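\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\topic}[1]{\vspace{0.2cm}\noindent{\bf #1:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\mix}{\vartheta}
\newcommand{\hmix}{\widehat{\vartheta}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\simplex}{\Delta}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tran}{Tran}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
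\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}

\title{Learning Arbitrary Mixtures of Discrete Distributions:\\
The Tradeoff Between Aperture and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study the complexity of learning a mixture $\mix$ of probability distributions on
$[n]=\{1,\dots,n\}$ when nothing is assumed about $\mix$, not even finite or
low-dimensional support. A sample consists of $K$ independent letters from one hidden
distribution $p\sim\mix$, and $K$ is called the aperture. The goal is to approximate $\mix$
in transportation distance as well as the best mixture of $k$ distributions does, up to a
constant factor and a small additive constant.

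For $K\ge C\log k$ we give an algorithm whose sample size and running time are
$n^{O(1+\tau)}\poly(k)$, where $\tau=\log k/\log(K/\log k)$. We prove that this exponent is
optimal up to a constant factor in the statistical query model, for
$k\le n\le\exp(k^{1/4})$, and we prove a corresponding lower bound for low-degree tests.
This gives three regimes. Below aperture $c\log k$ the problem has no solution. From
aperture $k^{\Omega(1)}$ on it can be solved in polynomial time. In between, polynomially
many samples contain the answer, but no efficient statistical query algorithm finds it, even
if allowed an approximation factor of $k^{\Omega(1)}$.
\end{abstract}

\section{Introduction}

We study how much data and computation it takes to learn a mixture of distributions over a
large finite set $[n]$. The standard example comes from {\em topic models}~\cite{Hof99,BNJ03}.
Every document in a corpus has its own distribution over a vocabulary of $n$ words, the
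document is a short sample from that distribution, and we wish to know how these
distributions vary across the corpus. In {\em collaborative filtering}~\cite{KS08}, customers
and purchases play the roles of documents and words. In both settings it is much easier to
collect more samples than to make the samples longer. It is therefore important to know what
short samples cost.

\paragraph{The mixture model.}
We use the model of Rabani, Schulman and Swamy~\cite{RSS14}, in the general form given by Li,
Rabani, Schulman and Swamy~\cite{LRSS15}. A {\em mixture} is a probability measure $\mix$ on
the simplex $\simplex_n$ of distributions on $[n]$. A {\em $K$-snapshot} is obtained by drawing
a hidden {\em constituent} $p\sim\mix$ and then $K$ independent letters from $p$. The length
$K$ is the {\em aperture}. The error of an estimate $\hmix$ is the transportation distance
$\tran(\hmix,\mix)$ induced by the $L_1$ metric on $\simplex_n$.

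The algorithms of~\cite{RSS14,LRSS15} need no separation or conditioning assumptions. They do
need $\mix$ to be a {\em $k$-spike mixture}, meaning that it is supported on $k$ points, or to
lie in a low-dimensional subspace. Such conditions fail as soon as each document has a few
favorite words of its own. Here we allow every mixture. The guarantee must then depend on how
complicated $\mix$ is, and we use the benchmark
\[
\opt_k(\mix)=\min\{\tran(\mix,\mix'):\ \mix'\text{ is supported on at most $k$ points}\}.
\]
For example, $\opt_k(\mix)\le\eps$ if $k$ balls of radius $\eps$ cover the support of $\mix$.
The problem is to find $\hmix$ with $\tran(\hmix,\mix)\le O(\opt_k(\mix))+\eps$.

\paragraph{Our results.}
We determine how the complexity of this problem depends on the aperture. For every integer
$t\ge1$ we give an algorithm (Theorem~\ref{thm:main}) that, on every mixture, achieves
\[
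\tran(\hmix,\mix)\le 6\opt_k(\mix)+\eps
\quad\text{with aperture } O\bigl(t\,k^{1/t}/\eps^2\bigr)
\text{ in time } n^{O(t)}\poly(k,1/\eps).
\]
Thus aperture $O(k^{0.01}/\eps^2)$ allows polynomial time, and aperture $O(\log k/\eps^2)$
allows time $n^{O(\log k)}\poly(1/\eps)$. The algorithm also estimates the hidden constituent
of each snapshot, with the same bound on the average error.

We then show that this tradeoff cannot be substantially improved (Theorem~\ref{thm:lower}).
Let $k\le n\le\exp(k^{1/4})$, and suppose that $k\ge(CK/t)^{Ct}$ for a suitable constant $C$.
Then no statistical query (SQ) algorithm learns from $K$-snapshots with $\exp(n^{1/3})$ queries
of tolerance $n^{-t/8}$. Low-degree tests on $n^{t/4}$ snapshots cannot even distinguish the
hard mixtures from one fixed mixture that is far from all of them. The hard mixtures have all
but a $k^{-1/8}$ fraction of their weight on $k$ points, and the rest of the weight lies in a
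small ball around the uniform distribution. So the lower bound applies to approximation
factors as large as $k^{1/8}/30$. It also rules out SQ algorithms that work at aperture
$k^{o(1)}$ in time polynomial in $n$ and the covering number of the support.

The two bounds meet (Theorem~\ref{thm:tradeoff}). For fixed $\eps$, and $n$ in the above
range, the picture is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Aperture & Samples, with unlimited time & Computation\\
\hline
$K\le c\log k$ & no number suffices & \\
$C\log k\le K\le k^{c}$ & $O(nk^2)$ & $n^{\Theta(\log k/\log(K/\log k))}$\\
$K\ge k^{c}$ & $O(nk^2)$ & polynomial\\
\hline
\end{tabular}
\end{center}
In the middle row the upper bound refers to running time and the lower bound to SQ
algorithms. We do not prove hardness for unrestricted algorithms. Our main algorithm looks at
individual samples, so we also give an SQ version (Theorem~\ref{thm:sq}). This determines the
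exponent of the optimal SQ tolerance unconditionally. We have not tried to optimize the
factor $6$ or the constants in the exponents.

The same algorithm handles mixtures near a union of $k$ subspaces of dimension $d$, with
aperture $O(d\,t\,k^{1/t}/\eps^2)$ and approximation factor $8\sqrt d$
(Theorem~\ref{thm:subspace}). The case $k=t=1$ includes the main problem of~\cite{LRSS15}.
There it lowers the aperture from $\widetilde O(d^{11}/\eps^{10})$ to $O(d/\eps^2)$. The total
sample size is $\poly(n)(d/\eps)^{O(d)}$ in both papers, although in~\cite{LRSS15} the number
of long snapshots is independent of $n$.

\paragraph{Our techniques.}
If we knew which snapshots came from nearby constituents, we could pool their letters and
estimate the constituents directly. The $L_1$ distance between frequency vectors does not tell
us this, since two short snapshots typically share no letters. A weaker distance does. Take
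the $k$ points that attain $\opt_k(\mix)$, and measure vectors only through the $k^2$ sign
patterns that separate pairs of these points. This seminorm preserves the distances between
the points and nearly ignores sampling noise. We do not know the seminorm. We therefore ask
for a fractional pooling of the snapshots that is cheap under {\em every} seminorm of this
kind (Section~\ref{sec:reduction}). Such a pooling exists, and the set of such poolings is
convex.

To make this efficient we replace the sign patterns by the seminorms
$(\pE\ip zv^{4t})^{1/(4t)}$, where $\pE$ is a sum-of-squares pseudo-expectation over
$v\in\{\pm1\}^n$ (Section~\ref{sec:algorithm}). These must be scaled up by $k^{1/(2t)}$ in
order to dominate $k^2$ sign patterns, and the scaling would inflate $\opt_k(\mix)$ by the same
factor. We avoid this loss by taking an infimal convolution with the $L_1$ norm. The distance
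of a constituent from its spike is then paid for in $L_1$, and only the sampling noise is
scaled. The resulting distance is concave in $\pE$, so a good pooling can be found by convex
optimization.

For the lower bound (Section~\ref{sec:lower}) we start with $k$ random spikes and cancel their
correlations of order at most $t$. The difficulty is that the cancellation has to be done by a
mixture. Mixtures have positive semidefinite moment matrices, and the learner is free to
condition on any pattern of repeated letters. We use constituents that are uniform except for
a burst of weight $\alpha$ on a few random letters. Their snapshot distribution is a
polynomial of degree at most $K$ in $\alpha$. By the Markov brothers' inequality, its $j$th
coefficient can be isolated by a signed measure on $\alpha$ of total variation
$O(K/j)^{2j}$. The correlations of $k$ random spikes have size about $k^{-1/2}$, which is
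small enough to absorb this factor. So a slight change in the law of the bursts removes them
exactly.

\paragraph{Related work.}
For $k$-spike mixtures, aperture $2k-1$ is necessary and sufficient for exact
identification~\cite{RSS14}. After~\cite{LRSS15,GMSR20}, Fan and Li~\cite{FL23} reduced the
number of $(2k-1)$-snapshots to $(k/\eps)^{O(k)}$. The lower bounds in that line of work are
information-theoretic and concern accuracy $O(1/k)$, so they are consistent with our
algorithm. Arbitrary mixtures on two letters are studied in~\cite{LRSS15,VKVK19}. Other work on
topic models uses separability, rank or related identifiability
conditions~\cite{AGM12,AHK12,BBN22}. We are not aware of an earlier result that determines the
computational cost of a given aperture.

In learning from untrusted batches~\cite{QV18,CLM20,JO20}, most snapshots come from a single
distribution or from distributions close to it. Chen, Li and Moitra~\cite{CLM20} used
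sum-of-squares bounds on multinomial moments for that problem, and Lemma~\ref{lm:noise} is a
bound of this type. The closest precedent for our tradeoff concerns Gaussians. Hopkins and
Li~\cite{HL18}, Kothari, Steinhardt and Steurer~\cite{KSS18}, and Diakonikolas, Kane and
Stewart~\cite{DKS18} showed that moments of degree $O(t)$ suffice for clustering at separation
about $k^{1/t}$, and~\cite{DKS18} proved a matching SQ bound for list-decodable mean
estimation. Higher moments were later traded against batch size in mixed and list-decodable
regression~\cite{KSKO20,DKKLP25}. We take the use of certified moments from these papers. Our
setting adds the $L_1$ geometry and clusters of arbitrary shape, whose spread may enter the
error only with a constant factor. For exactly specified Gaussian mixtures, the
quasi-polynomial cost of the moment method proved to be avoidable~\cite{LL22,TH26}. Our lower
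bound indicates that for arbitrary mixtures of discrete distributions it is not.

Hiding a structure by matching low-order moments is the usual route to SQ lower
bounds~\cite{FPV15,DKS17,CM19}. Sharan, Kakade, Liang and Valiant~\cite{SKLV18} used parity
constraints to prove conditional hardness of predicting hidden Markov models over large
alphabets. Their hard sequences, like the product mixtures of~\cite{CM19}, treat different
positions differently, which a snapshot cannot do. The duality between extremal polynomials
and moment matching is familiar from minimax lower bounds (see~\cite{WY19}). To pass from
correlation bounds to SQ and low-degree bounds we follow~\cite{BBHLS21}.

\section{Preliminaries and notation}\label{sec:prelim}

Throughout, $n\ge2$ and $0<\eps\le1/2$, and logarithms are natural. We write
$\one_x\in\simplex_n$ for the point mass at the letter $x$. The {\em frequency vector} of a
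string $x_1,\dots,x_K$ is $\frac1K\sum_i\one_{x_i}$. For a random variable $Y$ we write
$\|Y\|_{L^q}=(\Exp|Y|^q)^{1/q}$.

\topic{Transportation Distance}
The distance $\tran(\mix,\mix')$ is the minimum of $\Exp\|p-p'\|_1$ over all couplings of
$p\sim\mix$ and $p'\sim\mix'$. Since $\simplex_n$ has diameter $2$, the distance between two
mixtures on the same finite set is at most the $L_1$ distance between their weight vectors.
For a nonempty closed set $\Gamma\subseteq\simplex_n$, let
$\dist(\mix,\Gamma)=\Exp_{p\sim\mix}\min_{c\in\Gamma}\|p-c\|_1$. Then $\opt_k(\mix)$ is the
minimum of $\dist(\mix,\Gamma)$ over sets of at most $k$ points.

\topic{Statistical Queries and Low-Degree Tests}
An SQ algorithm~\cite{Kea98,FGRVX17} adaptively chooses functions $f:[n]^K\to[-1,1]$. For each
one, an oracle returns the expectation of $f$ on a $K$-snapshot, up to an adversarial additive
error bounded by the {\em tolerance}. Computation between queries is unrestricted. A function
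of $N$ snapshots has {\em degree at most $q$} if it is a sum of functions that each depend, in
an arbitrary way, on at most $q$ of the snapshots~\cite{BBHLS21}.

\medskip
We need the following standard forms of the Hoeffding and Khintchine inequalities.

\begin{proposition}\label{prop:hoeffding}
Let $Y$ be the average of $T$ independent random variables, each confined to an interval of
length $2$. Then $\Pr[Y-\Exp Y>a]\le\exp(-Ta^2/2)$ for $a>0$. For any $J$ such averages,
$\Exp\max_j(Y_j-\Exp Y_j)\le\sqrt{2\log J/T}$. If $Y$ is the average of $T$ independent uniform
signs, then $\|Y\|_{L^q}\le\sqrt{q/T}$ for all $q\ge1$.
\end{proposition}

The next two results come from approximation theory and convex geometry.

\begin{theorem}[Markov brothers' inequality, see~\cite{Riv90}]\label{thm:markov}
If a real polynomial $P$ of degree at most $K$ satisfies $|P|\le1$ on $[-1,1]$, then for
$1\le j\le K$ its $j$th derivative satisfies
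$|P^{(j)}|\le\prod_{i=0}^{j-1}\frac{K^2-i^2}{2i+1}$ on $[-1,1]$.
\end{theorem}

\begin{theorem}[John's theorem, see~\cite{Ball97}]\label{thm:john}
For every $d$-dimensional subspace $V\subseteq\R^n$ there is a random vector $v\in[-1,1]^n$
such that $\|z\|_1^2\le d\cdot\Exp\ip zv^2$ for all $z\in V$.
\end{theorem}

\noindent
To obtain this form, let $|\cdot|$ be the norm of the largest ellipsoid inside the $L_1$ unit
ball of $V$. John's theorem gives $\|z\|_1^2\le|z|^2=\sum_ia_iv_i(z)^2$, where $a_i\ge0$,
$\sum_ia_i=d$, and the $v_i$ are functionals of norm $1$ on $(V,\|\cdot\|_1)$. The Hahn--Banach
theorem extends them to vectors in $[-1,1]^n$.

Finally, we use two facts about convex optimization. The first is the reduction from weak
optimization to weak membership in~\cite[Section~4.3]{GLS88}, applied to an epigraph.

\begin{theorem}[Ellipsoid method]\label{thm:ellipsoid}
Let $Z\subseteq\R^D$ be a compact convex set with a membership oracle. Suppose that $Z$
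contains a given ball of radius $1/R$ and lies within distance $R$ of the origin. Let
$f:Z\to[-R,R]$ be continuous and convex, with an oracle that evaluates it to any requested
accuracy. Then a point of $Z$ that minimizes $f$ to within $\delta$ can be found in oracle time
$\poly(D,\log R,\log(1/\delta))$.
\end{theorem}

\begin{theorem}[Online gradient ascent~\cite{Zin03}]\label{thm:oga}
Let $Z\subseteq\R^D$ be a compact convex set of Euclidean diameter at most $R$. There is a rule
for choosing $z_i\in Z$ from $g_1,\dots,g_{i-1}$ such that, for every sequence $g_1,\dots,g_T$
with $\|g_i\|_2\le B$ and every $z\in Z$, we have $\sum_i\ip{g_i}{z-z_i}\le O(RB\sqrt T)$.
\end{theorem}

\section{Learning mixtures by pooling snapshots: a reduction}\label{sec:reduction}

This section reduces learning to the construction of a family $\calF$ of seminorms on $\R^n$.
Every member of the family should be small on sampling noise, and at least one member should
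keep the spikes apart. Given $\delta\in(0,1)$ and an integer $M\ge1$, we use the parameters
\begin{equation}\label{eq:par1}
b=\lceil n/\delta^2\rceil,\qquad N\ge Mb/\delta,\qquad N\text{ a multiple of }b.
\end{equation}
We take $N$ snapshots of length $K+1$, with hidden constituents $p_1,\dots,p_N$. Let $X_i$ be
the frequency vector of the first $K$ letters of snapshot $i$, and let $x_i'$ be its last
letter. The sampling noise is $\xi_i=X_i-p_i$.

\begin{theorem}\label{thm:reduction}
Let $\mix$ be any mixture, let $\Gamma\subseteq\simplex_n$ have at most $M$ points, and let
$\kappa\ge1$. Suppose that
\begin{enumerate}
\item[(a)] $\phi(z)\le\|z\|_1$ for all $\phi\in\calF$ and $z\in\R^n$;
\item[(b)] $\zeta:=\sup_{\phi\in\calF}\frac1N\sum_i\phi(\xi_i)$ satisfies $\Exp\zeta\le\delta$;
\item[(c)] some $\phi^*\in\calF$ satisfies $\|c-c'\|_1\le\kappa\,\phi^*(c-c')$ for all
$c,c'\in\Gamma$.
\end{enumerate}
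Then with probability at least $0.99$, the output of Reduction~1 satisfies
\[
\max\Bigl\{\tran(\hmix,\mix),\ \frac1N\sum_i\|\hp_i-p_i\|_1\Bigr\}
\le(4\kappa+2)\dist(\mix,\Gamma)+1500\kappa\delta .
\]
\end{theorem}

{\small
\medskip\hrule\medskip
\noindent{\bf Reduction 1.}\quad
{\em Input:} the family $\calF$ and $N$ snapshots. \quad
{\em Output:} $\hp_1,\dots,\hp_N\in\simplex_n$ and a mixture $\hmix$.
\begin{enumerate}
\item Let $\calW$ be the set of doubly stochastic $N\times N$ matrices with entries at most
$1/b$. Find $W\in\calW$ that minimizes, to within $\delta$,
\[
\cost(W)=\sup_{\phi\in\calF}\ \frac1N\sum_{i,j}W_{ij}\,\phi(X_i-X_j).
\]
\item Set $\hp_i=\sum_jW_{ij}\one_{x_j'}$, and let $\hmix$ put weight $1/N$ on each $\hp_i$.
\end{enumerate}
\hrule\medskip
}

\paragraph{Analysis.}
The set $\Gamma$ and the seminorm $\phi^*$ are used only in the analysis. Let $c(p)$ be a point
of $\Gamma$ nearest to $p$ in $L_1$, and let $c_i=c(p_i)$. Write $r=\dist(\mix,\Gamma)$ and
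$\bar r=\frac1N\sum_i\|p_i-c_i\|_1$. By (a), $\phi(X_i-c_i)\le\phi(\xi_i)+\|p_i-c_i\|_1$. Hence,
for every $\phi\in\calF$ and every doubly stochastic $W$,
\begin{equation}\label{eq:compare}
\Bigl|\frac1N\sum_{i,j}W_{ij}\phi(X_i-X_j)-\frac1N\sum_{i,j}W_{ij}\phi(c_i-c_j)\Bigr|
\le2\bar r+2\zeta .
\end{equation}

\begin{lemma}\label{lm:pool}
The matrix $W$ found in Step~1 satisfies
$\frac1N\sum_{i,j}W_{ij}\|c_i-c_j\|_1\le\kappa(4\bar r+4\zeta+3\delta)$.
\end{lemma}

\begin{proof}
For each $c\in\Gamma$, divide the indices with $c_i=c$ into groups of size $b$, leaving fewer
than $b$ over. At most $Mb\le\delta N$ indices are left over in all, and we divide them into
groups of size $b$ arbitrarily. Let $W^*_{ij}$ be $1/b$ if $i$ and $j$ are in the same group,
and $0$ otherwise. Then $W^*\in\calW$, and (a) and~\eqref{eq:compare} give
$\cost(W^*)\le2\delta+2\bar r+2\zeta$. So $\cost(W)\le3\delta+2\bar r+2\zeta$. Now
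apply~\eqref{eq:compare} to $W$ and $\phi^*$, and use (c).
\end{proof}

\begin{proofof}{Theorem~\ref{thm:reduction}}
Let $\omega=\frac1N\sum_i\|\hp_i-\sum_jW_{ij}p_j\|_1$. Condition on the constituents and on the
first $K$ letters of all snapshots. This fixes $W$, while the vectors $\one_{x_j'}-p_j$ remain
independent with mean zero. Therefore
$\Exp\|\sum_jW_{ij}(\one_{x_j'}-p_j)\|_2^2\le\sum_jW_{ij}^2\le1/b$, and so
$\Exp\omega\le\sqrt{n/b}\le\delta$. By Lemma~\ref{lm:pool} and double stochasticity,
\begin{equation}\label{eq:tocenter}
\frac1N\sum_i\|\hp_i-c_i\|_1\le\omega+\bar r+\kappa(4\bar r+4\zeta+3\delta).
\end{equation}
Adding $\bar r$ to the right side gives a bound on $\frac1N\sum_i\|\hp_i-p_i\|_1$.

Let $\omega'$ be the transportation distance between the empirical law of $c_1,\dots,c_N$ and
the law of $c(p)$. Both are supported on $\Gamma$, so $\Exp\omega'\le\sqrt{M/N}\le\delta$. The
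law of $c(p)$ is within $r$ of $\mix$. Thus adding $\omega'+r$ to the right side
of~\eqref{eq:tocenter} gives a bound on $\tran(\hmix,\mix)$.

Both errors are therefore at most $(4\kappa+2)r+Y$, where
\[
Y=\omega+\omega'+\kappa(4\zeta+3\delta)+(4\kappa+2)|\bar r-r|.
\]
Since $\Exp|\bar r-r|\le1/\sqrt N\le\delta$, we have $\Exp Y\le15\kappa\delta$. As $Y\ge0$, it
exceeds $1500\kappa\delta$ with probability at most $0.01$.
\end{proofof}

\subsection{Learning with unlimited time}

As a baseline, we record what the reduction gives when running time is ignored.

\begin{theorem}\label{thm:info}
There is an algorithm that takes $O(nk^2/\eps^3)$ snapshots of aperture $O(\log(2k)/\eps^2)$
from any mixture $\mix$ and, with probability at least $0.99$, outputs $\hmix$ with
$\tran(\hmix,\mix)\le6\opt_k(\mix)+\eps$.
\end{theorem}

\begin{proof}
Let $\delta=\eps/1500$ and $M=k$, and let $\Gamma$ attain $\opt_k(\mix)$. Let $\calF$ consist of
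the seminorms $\max_{a\le k^2}|\ip z{v_a}|$ with $v_1,\dots,v_{k^2}\in\{\pm1\}^n$. Condition (a)
is clear. The sign patterns of the differences $c-c'$ give (c) with $\kappa=1$. By
Proposition~\ref{prop:hoeffding}, each fixed $\phi\in\calF$ has
$\Exp\phi(\xi_i)\le\sqrt{2\log(2k^2)/K}$. Since $\phi(\xi_i)\in[0,2]$ and $|\calF|\le2^{nk^2}$,
the same proposition gives $\Exp\zeta\le\sqrt{2\log(2k^2)/K}+\sqrt{2nk^2/N}$. So (b)
and~\eqref{eq:par1} hold for $K$ and $N$ of the stated orders.
\end{proof}

\section{\boldmath Learning arbitrary mixtures on $\simplex_n$}\label{sec:algorithm}

We now construct a family for which Step~1 of the reduction can be carried out efficiently.

\begin{theorem}\label{thm:main}
For all integers $k,t\ge1$ there is an algorithm with aperture $O(t\,k^{1/t}/\eps^2)$, and with
sample size and running time $n^{O(t)}\poly(k,1/\eps)$, that has the following guarantee. For
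every mixture $\mix$ on $\simplex_n$, with probability at least $0.99$,
\[
\tran(\hmix,\mix)\le6\opt_k(\mix)+\eps
\qquad\text{and}\qquad
\frac1N\sum_i\|\hp_i-p_i\|_1\le6\opt_k(\mix)+\eps .
\]
\end{theorem}

In addition to~\eqref{eq:par1}, the parameters in this section are
\begin{equation}\label{eq:par2}
\ell=4t,\qquad K=\lceil36\,t\,k^{1/t}/\delta^2\rceil,\qquad N\ge(2n)^\ell .
\end{equation}

\paragraph{The seminorms.}
Consider vectors $\mu=(\mu_I)$ indexed by the sets $I\subseteq[n]$ with $1\le|I|\le\ell$, and
put $\mu_\emptyset=1$. The number of coordinates is $D\le n^\ell$. Such a vector defines a
linear functional $\pE_\mu$ on polynomials of degree at most $\ell$ in $v_1,\dots,v_n$. To
evaluate it, reduce by the relations $v_x^2=1$ and then replace $\prod_{x\in I}v_x$ by $\mu_I$.

Let $\calM$ be the set of $\mu$ such that $\pE_\mu g^2\ge0$ for every $g$ of degree at most
$\ell/2$. Equivalently, the matrix $(\mu_{I\triangle J})_{|I|,|J|\le\ell/2}$ is positive
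semidefinite. This matrix has unit diagonal and contains every coordinate of $\mu$, so
$\calM\subseteq[-1,1]^D$. The moments of any distribution on $\{\pm1\}^n$ belong to $\calM$.
For $\mu\in\calM$ define
\[
G_\mu(z)=\pE_\mu\ip zv^\ell,
\qquad
\phi_\mu(z)=\min_{w\in\R^n}\Bigl(\|w\|_1+\bigl(k^2G_\mu(z-w)\bigr)^{1/\ell}\Bigr).
\]
We take $\calF=\{\phi_\mu:\mu\in\calM\}$.

\paragraph{Analysis.}
The first lemma supplies conditions (a) and (c) of Theorem~\ref{thm:reduction}, and the second
supplies (b).

\begin{lemma}\label{lm:seminorm}
{\upshape(i)} For every $\mu\in\calM$, the function $G_\mu$ is convex, and $\phi_\mu$ is a
seminorm with $\phi_\mu(z)\le\|z\|_1$.
{\upshape(ii)} For any random vectors $v^{(1)},\dots,v^{(k^2)}\in[-1,1]^n$ there is
$\mu\in\calM$ such that $\phi_\mu(z)\ge(\Exp\ip z{v^{(a)}}^2)^{1/2}$ for all $a$ and $z$.
\end{lemma}

\begin{proof}
(i) The second derivative of $G_\mu$ at $z$ in direction $h$ is
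$\ell(\ell-1)\pE_\mu(\ip zv^{\ell/2-1}\ip hv)^2\ge0$. So $G_\mu$ is convex. It is also
nonnegative, even, and homogeneous of degree $\ell$, so $G_\mu^{1/\ell}$ is a seminorm. The
infimal convolution of two seminorms is a seminorm. Taking $w=z$ gives $\phi_\mu(z)\le\|z\|_1$.

(ii) Round $v^{(a)}$ randomly to a vector $\tilde v^{(a)}\in\{\pm1\}^n$ whose conditional mean
is $v^{(a)}$. Let $\mu$ be the moments of $\tilde v^{(a)}$ for a uniformly random index $a$.
The seminorm $\psi_a(z)=(\Exp\ip z{v^{(a)}}^2)^{1/2}$ is at most $\|z\|_1$. By Jensen's
inequality, $\psi_a(z)^\ell\le\Exp\ip z{\tilde v^{(a)}}^\ell\le k^2G_\mu(z)$. Hence, for every
$w$,
\[
\psi_a(z)\le\psi_a(w)+\psi_a(z-w)\le\|w\|_1+(k^2G_\mu(z-w))^{1/\ell}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:noise}
Under~\eqref{eq:par2}, every mixture satisfies
$\Exp\sup_{\mu\in\calM}\frac1N\sum_i\phi_\mu(\xi_i)\le\delta$.
\end{lemma}

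\begin{proof}
Let $\xi$ be the noise of one snapshot $x_1,\dots,x_K$ with constituent $p$. Let
$y_1,\dots,y_K$ be further independent letters from $p$, and let $\sigma_1,\dots,\sigma_K$ be
independent uniform signs. For fixed $\mu$, convexity and symmetry give
\[
\Exp G_\mu(\xi)
\le\Exp G_\mu\Bigl(\frac1K\sum_j\sigma_j(\one_{x_j}-\one_{y_j})\Bigr)
\le\Exp G_\mu\Bigl(\frac2K\sum_j\sigma_j\one_{x_j}\Bigr)
=\Bigl(\frac2K\Bigr)^{\ell}\,\Exp\,\pE_\mu\Bigl(\sum_j\sigma_jv_{x_j}\Bigr)^{\ell}.
\]
Expand the last power and average over the signs. A term survives only if every index $j$
occurs an even number of times, and then its monomial in $v$ reduces to $1$. By
Proposition~\ref{prop:hoeffding},
\begin{equation}\label{eq:moment}
\Exp G_\mu(\xi)\le2^\ell\,\Exp\Bigl(\frac1K\sum_j\sigma_j\Bigr)^\ell\le(4\ell/K)^{\ell/2}.
\end{equation}
Now apply~\eqref{eq:moment} with $2\ell$ in place of $\ell$, to a uniform $v\in\{\pm1\}^n$.
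Since $\|\xi\|_2^2=\Exp_v\ip\xi v^2$, Jensen's inequality yields
$\Exp\|\xi\|_2^{2\ell}\le(8\ell/K)^\ell$.

Let $T=\frac1N\sum_i\xi_i^{\otimes\ell}-\Exp\xi^{\otimes\ell}$, viewed as a vector with $n^\ell$
coordinates. Then
\[
\Exp\|T\|_1\le n^{\ell/2}\bigl(\Exp\|\xi\|_2^{2\ell}/N\bigr)^{1/2}\le(4\ell/K)^{\ell/2}.
\]
Since $|\mu_I|\le1$, we have $\frac1N\sum_iG_\mu(\xi_i)\le\Exp G_\mu(\xi)+\|T\|_1$ for all
$\mu\in\calM$ simultaneously. Take $w=0$ in the definition of $\phi_\mu$ and use the concavity
of the $\ell$th root. This gives
\[
\Exp\sup_\mu\frac1N\sum_i\phi_\mu(\xi_i)\le(2k^2)^{1/\ell}\sqrt{4\ell/K}
\le6\sqrt{t\,k^{1/t}/K}\le\delta.\qedhere
\]
\end{proof}

The next lemma rests on the concavity of $\phi_\mu(z)$ in $\mu$. Its proof is a routine use of
the ellipsoid method and appears in Appendix~\ref{app:time}.

\begin{lemma}\label{lm:time}
For this family, Reduction~1 runs in time $\poly(N,n^\ell,K,\log k,\log(1/\delta))$.
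\end{lemma}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\delta=\eps/1500$ and $M=k$, and take the least $N$ allowed by~\eqref{eq:par1}
and~\eqref{eq:par2}. Let $\Gamma$ attain $\opt_k(\mix)$. Apply Lemma~\ref{lm:seminorm}(ii) to
the sign patterns of the differences $c-c'$ with $c,c'\in\Gamma$. It gives $\mu^*\in\calM$ with
\begin{equation}\label{eq:star}
\phi_{\mu^*}(c-c')=\|c-c'\|_1\qquad\text{for all }c,c'\in\Gamma .
\end{equation}
Together with Lemmas~\ref{lm:seminorm}(i) and~\ref{lm:noise}, this shows that
Theorem~\ref{thm:reduction} applies with $\kappa=1$. Lemma~\ref{lm:time} bounds the running
time.
\end{proofof}

\subsection{Learning mixtures near a union of subspaces}

Let $\opt_{k,d}(\mix)$ be the infimum of $\dist(\mix,(V_1\cup\dots\cup V_k)\cap\simplex_n)$ over
linear subspaces $V_1,\dots,V_k$ of dimension at most $d$. Note that $\opt_{k,1}=\opt_k$.

\begin{theorem}\label{thm:subspace}
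For all integers $k,d,t\ge1$ there is an algorithm with aperture $O(d\,t\,k^{1/t}/\eps^2)$, and
with sample size and running time $n^{O(t)}\poly(k)(d/\eps)^{O(d)}$, that on every mixture
$\mix$ achieves $\tran(\hmix,\mix)\le8\sqrt d\,\opt_{k,d}(\mix)+\eps$ with probability at least
$0.99$.
\end{theorem}

\begin{proof}
Let $\kappa=\sqrt{2d}$ and $\delta=\eps/(1512\kappa)$. Choose $V_1,\dots,V_k$ within $\delta$ of
the infimum. By the usual volume bound, each $V_a\cap\simplex_n$ contains a $\delta$-net in
$L_1$ of size at most $(3/\delta)^d$. Let $\Gamma$ be the union of these nets, and let
$M=\lceil k(3/\delta)^d\rceil$. Then $\dist(\mix,\Gamma)\le\opt_{k,d}(\mix)+2\delta$.

Every difference of two points of $\Gamma$ lies in one of the $k^2$ subspaces $V_a+V_{a'}$,
which have dimension at most $2d$. Apply Theorem~\ref{thm:john} to each of them, and apply
Lemma~\ref{lm:seminorm}(ii) to the resulting random vectors. This gives condition (c) with our
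$\kappa$. By Theorem~\ref{thm:reduction}, the error is at most
$(4\kappa+2)\opt_{k,d}(\mix)+1512\kappa\delta$. Finally, $4\kappa+2\le8\sqrt d$.
\end{proof}

\subsection{Learning with statistical queries}

We next use the same seminorms within the SQ model. For $k\le n$ and aperture at most
$n^{1/4}$, the number of queries below is well within the budget allowed by our lower bound.

\begin{theorem}\label{thm:sq}
For all integers $k,t\ge1$ there is an SQ algorithm with aperture $K+1=O(t\,k^{1/t}/\eps^2)$
that makes $n^K(nk/\eps)^{O(t)}$ queries of tolerance $(nk/\eps)^{-O(t)}$ and, on every mixture
$\mix$, achieves $\tran(\hmix,\mix)\le8\opt_k(\mix)+\eps$.
\end{theorem}

\begin{proof}
Let $\delta=\eps/20$, with $\ell$ and $K$ as in~\eqref{eq:par2}. Let $\Gamma$ attain
$r=\opt_k(\mix)$. Write $p$, $X$ and $x'$ for the constituent, frequency vector and last letter
of one snapshot, as in Section~\ref{sec:reduction}. By Lemmas~\ref{lm:seminorm}(i)
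and~\ref{lm:noise},
\begin{equation}\label{eq:near}
\Exp\,\phi_\mu(X-c(p))\le r+\delta\qquad\text{for each fixed }\mu\in\calM .
\end{equation}
The algorithm runs for $T$ rounds. In round $i$ it holds a vector $\mu_i\in\calM$, clusters the
snapshots under $\phi_{\mu_i}$, and then updates $\mu_i$.

{\em Clustering.}
For a set $A$ of frequency vectors, let $\Phi(A)=\Exp\min_{a\in A}\phi_{\mu_i}(X-a)$, with
$\Phi(\emptyset)=2$. Some set $A^*$ of size at most $k$ has $\Phi(A^*)\le2r+2\delta$. To see
this, draw for each $c\in\Gamma$ of positive probability an independent copy of $X$ conditioned
on $c(p)=c$, and apply~\eqref{eq:near} twice.

Starting from $A=\emptyset$, estimate $\Phi(A\cup\{a\})$ to within $\delta/(2k)$ for each of the
at most $n^K$ frequency vectors $a$, and add the best one. The gain from adding all of $A^*$ is
at most the sum of the gains from its elements. So, as in~\cite{NWF78}, one step takes the gap
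$\gamma=\Phi(A)-\Phi(A^*)$ to at most $(1-1/k)\gamma+\delta/k$. After
$J=\lceil k\log(2/\delta)\rceil$ steps, $\Phi(A)\le2r+4\delta$. Let $a_i(X)$ be an element of
this set nearest to $X$ under $\phi_{\mu_i}$.

{\em Updating $\mu$.}
For $\|z\|_1\le2$, define
\[
\bar\phi_\mu(z)=\min_w\bigl(\|w\|_1+(k^2G_\mu(z-w)+\delta^\ell)^{1/\ell}\bigr).
\]
Then $\phi_\mu\le\bar\phi_\mu\le\phi_\mu+\delta$. Fix a minimizer $w$ at $\mu_i$. Comparison with
$w=z$ shows that $\|w\|_1\le2$. With this $w$ held fixed, the expression being minimized is
concave in $\mu$, bounds $\bar\phi_\mu(z)$ from above, and equals it at $\mu_i$. Its gradient at
$\mu_i$ is therefore a supergradient of $\mu\mapsto\bar\phi_\mu(z)$. This gradient has $L_1$
norm at most $B=k^2(4/\delta)^\ell$.

Taking $z=X-a_i(X)$ and averaging gives a supergradient of
$F_i(\mu)=\Exp\,\bar\phi_\mu(X-a_i(X))$ at $\mu_i$. With $D$ queries of tolerance
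$\delta/(2DB)$ we estimate it to within $\delta/2$ in $L_1$. We pass the estimate to the rule of
Theorem~\ref{thm:oga} to obtain $\mu_{i+1}$. For a suitable $T=O(DB^2/\delta^2)$, the average
regret is at most $\delta$. The estimation errors add at most $\delta$, because
$\calM\subseteq[-1,1]^D$. Hence $\mu^*$ from~\eqref{eq:star} satisfies
\begin{equation}\label{eq:regret}
\frac1T\sum_i\Exp\,\phi_{\mu^*}(X-a_i(X))\le\frac1T\sum_iF_i(\mu_i)+2\delta\le2r+7\delta .
\end{equation}

{\em The output.}
Choose a uniformly random round $i$ and an independent pair $(p,X)$, and let $a=a_i(X)$. Let
$(p',X')$ be a conditionally independent copy of $(p,X)$ given $(i,a)$.
By~\eqref{eq:star}, \eqref{eq:near} and~\eqref{eq:regret},
$\Exp\|c(p)-c(p')\|_1\le6r+16\delta$. So $\Exp\|p-p'\|_1\le8r+16\delta$. By Jensen's inequality,
the law of $\Exp[p\mid i,a]$ is within $8r+16\delta$ of $\mix$.

That law puts weight $\|h_{i,a}\|_1/T$ on $h_{i,a}/\|h_{i,a}\|_1$, where
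$h_{i,a}(x)=\Pr[a_i(X)=a,\ x'=x]$. We estimate these probabilities with tolerance
$\delta/(nJ)$, replace negative estimates by $0$, and output the corresponding normalized
mixture. In each round the total $L_1$ error of the estimates is at most $\delta$. Moving the
atoms therefore costs at most $2\delta$, and correcting their weights costs at most $2\delta$.
\end{proof}

\section{\boldmath Hiding $k$ spikes: the lower bound}\label{sec:lower}

In this section $k$ is sufficiently large, and $o(1)$ denotes a quantity that tends to $0$ as
$k\to\infty$, uniformly in the other parameters. These are an even integer $n$, a radius
$\eta\in(0,1]$, and integers $1\le t\le K$, subject to
\begin{equation}\label{eq:par3}
k\le n\le\exp(k^{1/4}),
\qquad
\Lambda:=\Bigl(\frac{42K^2}{\eta\,t^2}\Bigr)^t\le k^{1/8}.
\end{equation}
We also set $\beta=k^{-1/8}$.

\begin{theorem}\label{thm:lower}
Under~\eqref{eq:par3} there are a fixed mixture $\mix_0$ and a random mixture $\mix_S$ on
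$\simplex_n$ with the following properties. The mixture $\mix_S$ always has weight $1-\beta$ on
at most $k$ points, and its remaining weight lies within $L_1$ distance $2\eta$ of the uniform
distribution. In particular, $\opt_k(\mix_S)\le2k^{-1/8}$. It always satisfies
$\tran(\mix_S,\mix_0)>0.8$. Moreover:
\begin{enumerate}
\item[(i)] There is an oracle of tolerance $n^{-t/8}$ for the $K$-snapshots of $\mix_S$ against
which every SQ algorithm with at most $\exp(n^{1/3})$ queries achieves
$\tran(\hmix,\mix_S)\le0.4$ with probability $o(1)$.
\item[(ii)] Let $N\le n^{t/4}$. Every function $F$ of $N$ $K$-snapshots with degree at most
$n^{3/8}$ satisfies
$|\Exp_S\Exp_{\mix_S}F-\Exp_{\mix_0}F|\le o(1)\sqrt{\Var_{\mix_0}F}$.
\item[(iii)] If $t=K$, then $\mix_S$ and $\mix_0$ have the same $K$-snapshot distribution. With
any number of $K$-snapshots, every estimator achieves $\tran(\hmix,\mix_S)\le0.4$ with
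probability $o(1)$.
\end{enumerate}
\end{theorem}

Part (iii) applies whenever $K\le\log k/(8\log(42/\eta))$. We will repeatedly use the fact that
$x\mapsto(A/x^2)^x$ is increasing for $0<x\le\sqrt A/e$. With~\eqref{eq:par3}, this gives
$42K^2\le\Lambda\le n^{1/8}$. Also $42^t\le\Lambda$, so $t\le\log k$.

\subsection{Canceling the low-order correlations}

Let $m=n/2$, and identify the letters with the pairs $(a,\sigma)\in[m]\times\{\pm1\}$. Let $u$
be the uniform distribution on letters, and let $U$ be the uniform distribution on strings of
length $K$. For $s\in\{\pm1\}^m$ define
\[
\chi_s(a,\sigma)=\sigma s_a,\qquad p_s(x)=(1+\chi_s(x))/n .
\]
For a tuple $y=(y_1,\dots,y_j)$ of letters, write $\chi_s(y)=\prod_l\chi_s(y_l)$. Relative to
$U$, a $K$-snapshot of $p_s$ has density
\[
\prod_{i=1}^K(1+\chi_s(x_i))=\sum_{j=0}^KH_{j,s}(x),
\qquad\text{where}\qquad
H_{j,s}(x)=\sum_{I\subseteq[K],\,|I|=j}\ \prod_{i\in I}\chi_s(x_i).
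\]
We will cancel the dependence of $H_{1,s},\dots,H_{t,s}$ on $s$ by means of the {\em bursts}
\[
q_{\alpha,y}=(1-\alpha)u+\frac\alpha j\sum_{l=1}^j\one_{y_l},
\qquad\alpha\in[0,\eta],\quad y\in[n]^j .
\]
Each burst lies within $L_1$ distance $2\eta$ of $u$. Let $Q_{\alpha,y}$ be the density of a
$K$-snapshot of $q_{\alpha,y}$ relative to $U$. The following lemma is the key to the
construction.

\begin{lemma}\label{lm:burst}
For each $1\le j\le t$ there is a signed measure $\lambda_j$ on $[0,\eta]$, with total mass $0$
and total variation $\|\lambda_j\|\le\Lambda/(t+1)$, such that for every $s$ and $x$,
\[
\Exp_y\Bigl[\chi_s(y)\int Q_{\alpha,y}(x)\,\d\lambda_j(\alpha)\Bigr]=H_{j,s}(x),
\]
where $y$ is uniform on $[n]^j$.
\end{lemma}

\begin{proof}
Let $P$ be a polynomial of degree at most $K$ with $|P|\le1$ on $[0,\eta]$. By
Theorem~\ref{thm:markov}, rescaled to this interval, the coefficient of $\alpha^j$ in $P$ has
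absolute value at most
\[
\frac{(2/\eta)^jK^{2j}}{j!\,(2j-1)!!}=\frac{(4K^2/\eta)^j}{(2j)!}
\le\Bigl(\frac{e^2K^2}{\eta j^2}\Bigr)^j .
\]
Consider the functional that maps a polynomial of degree at most $K$ to $j^j/j!$ times this
coefficient. We have $j^j/j!\le e^j$ and $e^3\le21$. By the Hahn--Banach and Riesz theorems, the
functional is integration against a signed measure $\lambda_j$ on $[0,\eta]$ with
\[
\|\lambda_j\|\le\Bigl(\frac{21K^2}{\eta j^2}\Bigr)^j
\le\Bigl(\frac{21K^2}{\eta t^2}\Bigr)^t=2^{-t}\Lambda\le\frac\Lambda{t+1}.
\]
The functional vanishes on constants, so $\lambda_j$ has total mass $0$.

We have $Q_{\alpha,y}(x)=\prod_i(1+\alpha g_y(x_i))$, where
$g_y(x_i)=\frac1j\sum_l(n\one_{y_l}(x_i)-1)$. Hence
\[
\int Q_{\alpha,y}(x)\,\d\lambda_j(\alpha)
=\frac{j^j}{j!}\sum_{|I|=j}\ \prod_{i\in I}g_y(x_i)
=\frac1{j!}\sum_{|I|=j}\ \sum_{\pi:I\to[j]}\ \prod_{i\in I}
\bigl(n\one_{y_{\pi(i)}}(x_i)-1\bigr).
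\]
Multiply by $\chi_s(y)$ and average over $y$. If $\pi$ misses some $l\in[j]$, its term vanishes
because $\Exp\chi_s(y_l)=0$. Each of the $j!$ bijections contributes
$\prod_{i\in I}\chi_s(x_i)$, because
$\Exp[\chi_s(y_l)(n\one_{y_l}(x_i)-1)]=\chi_s(x_i)$.
\end{proof}

\paragraph{The mixtures.}
Let $\nu_0$ be the following distribution. Choose $j$ uniformly from $\{0,1,\dots,t\}$. If
$j=0$, output $u$. Otherwise choose $\alpha\sim|\lambda_j|/\|\lambda_j\|$ and an independent
uniform $y\in[n]^j$, and output $q_{\alpha,y}$. The mixture $\mix_0$ outputs $p_s$ for a fresh
uniform $s$ with probability $1-\beta$, and draws from $\nu_0$ with probability $\beta$.

Now let $S=(s^1,\dots,s^k)$ consist of $k$ independent uniform vectors in $\{\pm1\}^m$, and put
\[
A_S(y)=\frac1k\sum_{h=1}^k\chi_{s^h}(y)-\Exp_s\chi_s(y).
\]
Call $S$ {\em good} if $|A_S(y)|\le k^{-1/4}$ for every tuple $y$ of at most $t$ letters. For
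good $S$, obtain $\nu_S$ from $\nu_0$ by reweighting each outcome $(j,\alpha,y)$ with $j\ge1$ by
the factor
\begin{equation}\label{eq:tilt}
1-\frac{1-\beta}\beta\,(t+1)\,\|\lambda_j\|\,\sgn_j(\alpha)\,A_S(y),
\end{equation}
where $\sgn_j=\d\lambda_j/\d|\lambda_j|\in\{\pm1\}$. The mixture $\mix_S$ outputs $p_{s^h}$ for a
uniform $h\in[k]$ with probability $1-\beta$, and draws from $\nu_S$ with probability $\beta$.
The random mixture in Theorem~\ref{thm:lower} is $\mix_S$ with $S$ conditioned to be good. In
the lemmas below, $S$ is not conditioned.

Let $P_S$ and $P_0$ be the $K$-snapshot distributions of $\mix_S$ and $\mix_0$. For every $S$,
good or not, define
\[
R_s=\sum_{j=t+1}^KH_{j,s},
\qquad
\Psi_S=\frac{1-\beta}k\sum_{h=1}^k\bigl(R_{s^h}-\Exp_sR_s\bigr).
\]

\begin{lemma}\label{lm:cancel}
With probability $1-o(1)$, $S$ is good. For good $S$, the measure $\mix_S$ is a probability
measure, and $P_S(x)-P_0(x)=\Psi_S(x)U(x)$ for all $x\in[n]^K$.
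\end{lemma}

\begin{proof}
For fixed $y$, the value $\chi_s(y)$ is either constant in $s$ or a uniform sign. So $A_S(y)$ is
either $0$ or the average of $k$ independent signs. There are at most $2n^t$ tuples. By
Proposition~\ref{prop:hoeffding}, $S$ fails to be good with probability at most
$4n^t\exp(-\sqrt k/2)$. This is $o(1)$ because $t\log n\le k^{1/4}\log k$.

For good $S$, the second term of~\eqref{eq:tilt} has absolute value at most
$\Lambda k^{-1/4}/\beta\le1$, so $\nu_S$ is nonnegative. It has mass $1$ because each
$\lambda_j$ has mass $0$.

Write $\bar H_j=\frac1k\sum_hH_{j,s^h}-\Exp_sH_{j,s}$, and note that $\bar H_0=0$. The
constituents $p_s$ contribute $(1-\beta)\sum_{j=0}^K\bar H_j$ to $(P_S-P_0)/U$. By
Lemma~\ref{lm:burst}, the bursts contribute
\[
-(1-\beta)\sum_{j=1}^t\Exp_y\Bigl[A_S(y)\int Q_{\alpha,y}\,\d\lambda_j(\alpha)\Bigr]
=-(1-\beta)\sum_{j=1}^t\bar H_j .
\]
The sum of the two contributions is $\Psi_S$.
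\end{proof}

\subsection{From small correlations to hardness}

We show that independent instances have nearly orthogonal deviations from $P_0$, although the
mixtures themselves are far apart. Let $\ip\cdot\cdot_U$ be the inner product of $L^2(U)$, and
let $\rho(s,s')=\ip s{s'}/m$.

\begin{lemma}\label{lm:corr}
If $S$ and $S'$ are independent and $1\le q\le n^{3/8}$, then
$\|\ip{\Psi_S}{\Psi_{S'}}_U\|_{L^q}\le4n^{-(t+1)/4}$.
\end{lemma}

\begin{proof}
Under $u$, the function $\chi_s$ has mean $0$ and $\chi_s\chi_{s'}$ has mean $\rho(s,s')$. So
$\ip{R_s}{R_{s'}}_U=\sum_{j>t}\binom Kj\rho(s,s')^j$. For independent uniform $s$ and $s'$,
Proposition~\ref{prop:hoeffding} gives
\[
\|\ip{R_s}{R_{s'}}_U\|_{L^q}
\le\sum_{j>t}\Bigl(\frac{eK}j\Bigr)^j\Bigl(\frac{qj}m\Bigr)^{j/2}
\le\sum_{j>t}\Bigl(\frac{2e^2K^2q}n\Bigr)^{j/2}
\le\sum_{j>t}\bigl(0.6\,n^{-1/4}\bigr)^j\le n^{-(t+1)/4}.
\]
The third step uses $42K^2\le n^{1/8}$ and $q\le n^{3/8}$. The centered product
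$\ip{R_s-\Exp R_s}{R_{s'}-\Exp R_{s'}}_U$ is a signed sum of four conditional expectations of
$\ip{R_s}{R_{s'}}_U$, so its norm is at most four times as large. Finally,
$\ip{\Psi_S}{\Psi_{S'}}_U$ is $(1-\beta)^2$ times an average of such centered products.
\end{proof}

\begin{lemma}\label{lm:far}
Every good $S$ has $\tran(\mix_S,\mix_0)>0.8$. For every fixed mixture $\hmix$, the probability
that $S$ is good and $\tran(\hmix,\mix_S)\le0.4$ is at most $ke^{-m/400}=o(1)$.
\end{lemma}

\begin{proof}
We have $\|p_s-p_{s'}\|_1=1-\rho(s,s')$. For fixed $s$ and uniform $s'$, this is less than $0.9$
with probability at most $e^{-m/200}$. So $\mix_0$ has weight $1-o(1)$ at distance at least
$0.9$ from all of $p_{s^1},\dots,p_{s^k}$. Since $\mix_S$ has weight at least $1-\beta$ on these
points, the first claim follows.

Suppose that $S$ and $S'$ are good and that each spike of one is at distance at least $0.9$ from
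each spike of the other. Then $\tran(\mix_S,\mix_{S'})\ge0.9(1-2\beta)>0.8$, so the two mixtures
cannot both be within $0.4$ of $\hmix$. Taking $S$ and $S'$ independent, we see that the square
of the probability in the second claim is at most $k^2e^{-m/200}$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:lower}}
The opening statements follow from the construction and Lemma~\ref{lm:far}.

(i) The oracle answers a query $f$ with $\Exp_{P_0}f$ whenever this is within the tolerance, and
answers truthfully otherwise. Fix $f:[n]^K\to[-1,1]$, and let $q$ be the largest even integer
not exceeding $n^{3/8}$. By the Cauchy--Schwarz inequality in $L^2(U^{\otimes q})$ and
Lemma~\ref{lm:corr},
\[
\Exp_S\ip{\Psi_S}f_U^q
=\ip{\Exp_S\Psi_S^{\otimes q}}{f^{\otimes q}}_{U^{\otimes q}}
\le\bigl(\Exp_{S,S'}\ip{\Psi_S}{\Psi_{S'}}_U^q\bigr)^{1/2}
\le\bigl(2n^{-(t+1)/8}\bigr)^q .
\]
Hence $\Pr[\,|\ip{\Psi_S}f_U|>n^{-t/8}]\le(2n^{-1/8})^q\le e^{-q}$.

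Fix the random bits of the algorithm and run it on the answers $\Exp_{P_0}f$. This determines a
list of queries and an output $\hmix$, none of which depend on $S$. For good $S$,
Lemma~\ref{lm:cancel} gives $\Exp_{P_S}f-\Exp_{P_0}f=\ip{\Psi_S}f_U$. So the probability that $S$
is good and the real run differs from this one is at most $\exp(n^{1/3}-q)=o(1)$. Now apply
Lemma~\ref{lm:far} to $\hmix$. Conditioning on $S$ being good changes these probabilities by a
factor of $1+o(1)$.

(ii) Let $\Exp'$ denote expectation over $S$ conditioned to be good. Since $\mix_0$ has weight at
least $\beta/(t+1)$ on $u$, we have $P_0\ge\beta U/(t+1)$. Let $h_S=\Psi_SU/P_0$, which has mean
$0$ under $P_0$. The likelihood ratio of $N$ snapshots $x^1,\dots,x^N$ is
\[
\Exp'\prod_{i=1}^N(1+h_S(x^i))=\sum_{I\subseteq[N]}\Exp'\prod_{i\in I}h_S(x^i).
\]
The terms of this sum are orthogonal under $P_0^{\otimes N}$, and those with $|I|>n^{3/8}$ are
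orthogonal to $F$. A term with $1\le|I|=j\le n^{3/8}$ has squared norm at most
\[
\Bigl(\frac{t+1}\beta\Bigr)^j\bigl\|\Exp'\Psi_S^{\otimes j}\bigr\|_{L^2(U^{\otimes j})}^2
\le2\Bigl(\frac{t+1}\beta\Bigr)^j\,\Exp_{S,S'}|\ip{\Psi_S}{\Psi_{S'}}_U|^j
\le2\Bigl(\frac{4(t+1)}{\beta\,n^{(t+1)/4}}\Bigr)^j .
\]
Here the factor $2$ accounts for the conditioning of $S$ and $S'$. There are at most
$N^j\le n^{tj/4}$ such terms. Since $1/\beta\le n^{1/8}$ and $t\le\log n$, the total over
$1\le j\le n^{3/8}$ is at most $2\sum_{j\ge1}(4(t+1)n^{-1/8})^j=o(1)$. The claim follows by
applying the Cauchy--Schwarz inequality to $F-\Exp_{\mix_0}F$.

(iii) If $t=K$ then $\Psi_S=0$, so $P_S=P_0$. The output of an estimator is then independent of
$S$, and Lemma~\ref{lm:far} applies.
\end{proofof}

\section{The tradeoff between aperture and computation}\label{sec:tradeoff}

It remains to choose $t$ in the upper and lower bounds.

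\begin{theorem}\label{thm:tradeoff}
There are absolute constants $C,c>0$ for which the following holds. Let $\eps\le1/3$, let $k$ be
sufficiently large, and let $n$ be even with $k\le n\le\exp(k^{1/4})$. Suppose that
$C\eps^{-4}\log k\le K\le k^c$, and put
\[
\tau=\frac{\log k}{\log(K/\log k)} .
\]
Consider the task of learning an arbitrary mixture $\mix$ on $\simplex_n$ from $K$-snapshots, to
within $8\opt_k(\mix)+\eps$ with probability at least $0.99$.
\begin{enumerate}
\item[(i)] With unlimited time, $O(nk^2/\eps^3)$ snapshots suffice.
\item[(ii)] The task can be solved with sample size and running time $n^{O(\tau)}$.
\item[(iii)] For SQ algorithms with at most $\exp(n^{1/3})$ queries, tolerance $n^{-O(\tau)}$ is
sufficient and tolerance $n^{-\Omega(\tau)}$ is necessary.
\end{enumerate}
\end{theorem}

\begin{proof}
An algorithm may always discard letters, so part (i) follows from Theorem~\ref{thm:info}. Write
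$L=K/\log k$. We may assume that $L\ge2$. Note that $1/c\le\tau\le\log k/\log2$ and that
$k,1/\eps\le n$.

For the upper bounds, take $t=\lceil2\tau\rceil$. Then $t\le4\log k$ and $k^{1/t}\le\sqrt L$.
Theorems~\ref{thm:main} and~\ref{thm:sq} therefore need aperture $O(\sqrt L\log k/\eps^2)$. This
is at most $K=L\log k$ when $C$ is large, because $L\ge C\eps^{-4}$. The running time and the
inverse tolerance are $n^{O(\tau)}$. The number of queries is at most $n^{K+O(\tau)}$, which is
less than $\exp(n^{1/3})$ when $c\le1/4$.

For the lower bound, take $\eta=1$, and let $c_0\in(0,1)$ be a constant with
$c_0(\log_2(42/c_0^2)+4)\le1/8$. Since $K/\tau=L\log L\le L^2$,
\[
c_0\tau\log\frac{42K^2}{(c_0\tau)^2}
\le c_0\tau\Bigl(\log\frac{42}{c_0^2}+4\log L\Bigr)\le\frac{\log k}8 .
\]
Choose $c\le c_0$, so that $1\le c_0\tau\le K$. By monotonicity, \eqref{eq:par3} holds for
$t=\lfloor c_0\tau\rfloor\ge c_0\tau/2$. On the mixtures $\mix_S$, the task requires error at
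most $16k^{-1/8}+1/3\le0.4$. By Theorem~\ref{thm:lower}(i), it cannot be solved with tolerance
$n^{-c_0\tau/16}$.
\end{proof}

The last calculation works for any fixed $\eta>0$, with $c_0$ depending on $\eta$. So the
exponent $\Omega(\tau)$ is necessary even under the promise that $k+1$ balls of arbitrarily
small constant radius cover the whole support of the mixture.

\appendix

\section{Proof of Lemma~\ref{lm:time}}\label{app:time}

Only Step~1 of Reduction~1 needs an argument. We apply Theorem~\ref{thm:ellipsoid} at three
nested levels.

First, fix a rational $\mu\in\calM$ and $z=X_i-X_j$. The objective that defines $\phi_\mu(z)$ is
convex in $w$ by Lemma~\ref{lm:seminorm}(i). It is evaluated by summing $n^\ell$ terms and taking
a root. Its minimum is attained in the ball $\|w\|_1\le2$, since $\|z\|_1\le2$. So $\phi_\mu(z)$
can be computed to any desired accuracy.

Second, fix $W\in\calW$. For each $w$, the quantity $G_\mu(z-w)$ is a nonnegative affine function
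of $\mu\in\calM$, so its $\ell$th root is concave. A minimum of concave functions is concave.
Hence $\mu\mapsto\frac1N\sum_{i,j}W_{ij}\phi_\mu(X_i-X_j)$ is concave on $\calM$. It is continuous
and takes values in $[0,2]$. Membership in $\calM$ is a test of positive semidefiniteness. At
$\mu=0$ the moment matrix is the identity, so $\calM$ contains a ball of radius $n^{-O(\ell)}$
about $0$. Therefore $\cost(W)$ can be computed to any desired accuracy.

Third, $\cost$ is a supremum of linear functions of $W$ with bounded coefficients, so it is
convex and continuous. Since $N\ge2b$, the polytope $\calW$ contains a ball of radius $1/N$ about
the matrix with all entries $1/N$, within the affine space of matrices with unit row and column
sums. So $\cost$ can be minimized over $\calW$ to within $\delta$.

Each level makes polynomially many calls to the level before it, with polynomially many bits of
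precision. As there are three levels, the total time is
$\poly(N,n^\ell,K,\log k,\log(1/\delta))$. \hfill$\blacksquare$

\end{document}
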